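\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Optimal number of trustees in the hierarchical trust game with punishing investors: three scaling laws for large groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A large group of investors can rely on a few trustees or on many. We ask which is better for the evolution of trust in the hierarchical $N$-player trust game of Sun, Liu, Chen and Szolnoki. A composition is called optimal if it maximizes, up to $o(1/N)$, the proportion of initial states from which the replicator dynamics lead to punishing investors and trustworthy trustees. We fix the ratio $\kappa$ of the gain from defection to the punishment intensity and let $N\to\infty$. We prove that the optimal mean number of trustees per group tends to zero for $\kappa\le 1/2$, is asymptotic to $2\kappa\ln N$ for $1/2<\kappa\le1$, and is of order $N$ for $\kappa>1$. In the logarithmic regime we determine this number up to an additive error that tends to zero. In the linear regime every limiting optimal composition maximizes a function given by quadratures. If we then let $\kappa\to\infty$, these compositions converge to $17$ trustees for every $132$ investors.
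\end{abstract}

\end{frontmatter}

\section{Introduction}

Savers, shareholders and citizens all hand resources to agents who could keep them. The trust game \cite{berg} is the standard model of this situation. Its multiplayer versions have a parameter that the two-player game lacks, namely the division of a group between the two roles.

Several evolutionary studies bear on this parameter. Abbass {\it et al.} introduced an $N$-player trust game in which players can change roles, and found that investors die out \cite{abbass}. Lim showed that unequal population sizes and selection strengths can favor trust in the stochastic two-player game \cite{lim}. Lim and Masuda fixed the number of players of each role in a group and optimized institutional incentives \cite{limmasuda}. Outside the trust game, Ishikawa and Fontanari computed large-group limits of the thresholds that delimit the attraction domain of institutional punishers \cite{ishikawa}. Bergstrom and Lachmann observed that attraction domains in two-population games depend on the relative speeds of the populations \cite{bergstrom}, and Gokhale and Traulsen showed that the number of players can reverse this Red King effect \cite{gokhale}.

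The closest work is that of Sun {\it et al.} \cite{sun}, whose model we use. There a fixed fraction $\alpha$ of the population are investors, and some of them punish both untrustworthy trustees and investors who do not punish. Sun {\it et al.} classified the stable equilibria and computed numerically how the attraction domain of trust depends on $\alpha$, for $N=7$ and two punishment intensities. An intermediate $\alpha$ was best at the lower intensity, while the domain grew with $\alpha$ at the higher one. This leads to a question which, to our knowledge, has not been asked: {\it as a group grows, how fast should its number of trustees grow?}

We answer this question for every punishment intensity $\lambda$. Let $rR_T$ be the gain from defection per unit of funds received. For $\lambda\ge2rR_T$ the optimal mean number of trustees tends to zero, and for $\lambda<rR_T$ it is of the order of the group size. Between these lies a third regime, $rR_T\le\lambda<2rR_T$, in which the optimal number is asymptotic to $(2rR_T/\lambda)\ln N$. This regime is invisible if one first lets $N\to\infty$ at fixed $\alpha$. It arises because $\alpha$ controls two things at once: the relative speed of the two communities, and the probability that a group contains a trustee to punish.

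Section~2 recalls the model and defines optimality. Section~3 states the results and explains their origin, and Section~4 concludes. The proofs are in the Appendix.

\section{Model}

In the model of \cite{sun}, an infinite well-mixed population contains a fraction $\alpha\in(0,1)$ of investors and a fraction $1-\alpha$ of trustees. Investors are punishing ($P$) or normal ($M$), and trustees are trustworthy ($T$) or untrustworthy ($U$). Groups of $N\ge3$ players are sampled at random. In a group with no trustee all payoffs are zero. Otherwise each investor pays $t_v$, and the total is shared equally among the trustees. A $T$ player returns $R_T$ times its share to the investors and earns the same amount. A $U$ player returns nothing and earns $(1+r)R_T$ times its share. Each $P$ player spends $\lambda t_v$ to impose a total fine $\lambda t_v$, divided equally among the $U$ players of the group if there are any. It treats the $M$ players in the same way. Players imitate only within their own community.

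Let $p$ be the proportion of $P$ among investors and $s$ the proportion of $U$ among trustees. We write
\[
\kappa=\frac{rR_T}{\lambda},\qquad n=N-1,\qquad \varepsilon=1-\alpha,\qquad \delta=\frac{\varepsilon}{\alpha},\qquad m=n\varepsilon .
\]
Thus $\delta$ is the number of trustees per investor, and $m$ is the mean number of trustees among the $n$ co-players of an individual. The probabilities that these co-players include a $U$ player, and that they include both an $M$ player and a trustee, are respectively
\[
B(s)=1-(1-\varepsilon s)^n,\qquad Q(p)=1-\alpha^n-(\varepsilon+\alpha p)^n+(\alpha p)^n .
\]
Subtracting the expected payoffs computed in \cite{sun} gives
\[
f_P-f_M=\lambda t_v\Big[\frac{2p-1}{1-p}\,Q(p)-B(s)\Big],\qquad
f_U-f_T=\frac{\lambda t_v}{\delta}\Big[\kappa B(1)-\frac{pB(s)}{s}\Big].
\]
After time is rescaled by $\lambda t_v$, the replicator equations $\dot p=p(1-p)(f_P-f_M)$ and $\dot s=s(1-s)(f_U-f_T)$ become
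\begin{equation}\label{sys}
\left\{\begin{aligned}
\dot p&=p\,[(2p-1)Q(p)-(1-p)B(s)],\\
\delta\dot s&=(1-s)B(s)\,[\psi(s)-p],
\end{aligned}\right.
\qquad\text{where}\quad \psi(s)=\frac{\kappa B(1)s}{B(s)} .
\end{equation}

The state of trust, $P+T$, is the corner $(p,s)=(1,0)$. Its attraction domain $D$ is the set of points of $(0,1)^2$ whose orbits converge to this corner. We denote the area of $D$ by $A_N(\alpha)$. It is the probability of reaching trust from a uniformly random initial state. We call a sequence $(\alpha_N)$ {\it optimal} if
\[
A_N(\alpha_N)=\sup_{0<\alpha<1}A_N(\alpha)-o(1/N).
\]
Optimal sequences always exist, and every sequence of exact maximizers is optimal. Our object of study is $N(1-\alpha_N)$, the mean number of trustees per group.

\section{Results}

\subsection{Optimal number of trustees}

Fix $\kappa>0$, let $(\alpha_N)$ be any optimal sequence, and let $N\to\infty$. We prove the following three statements.

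\medskip
{\bf Case (1):} {\it If $\kappa\le1/2$, that is, $\lambda\ge2rR_T$, then $N(1-\alpha_N)\to0$. In fact, for every $N\ge3$ and every $\alpha$,
\begin{equation}\label{strong}
\frac12-\sqrt{\frac{\pi\delta}{8}}\le A_N(\alpha)\le\frac12-\frac{\min(\delta,1)}{20}
\end{equation}}
(see Appendix~A for the proof).

\medskip
In this case the supremum is $1/2$ and is not attained. It is approached only as the trustee community disappears. The higher intensity in Fig.~9 of \cite{sun} has $\kappa=0.3$ and belongs here.

\medskip
{\bf Case (2):} {\it If $1/2<\kappa\le1$, that is, $rR_T\le\lambda<2rR_T$, then
\begin{equation}\label{loglaw}
N(1-\alpha_N)=2\kappa\ln\frac{N}{8\kappa^2C_N\ln N}+o(1),\qquad
A_N(\alpha_N)=A_*-(2\kappa+o(1))\frac{C_N\ln N}{N}.
\end{equation}
For $1/2<\kappa<2/3$ the coefficients are
\[
A_*=1-\frac{\kappa}{2}-\frac1{8\kappa},\qquad C_N=\frac{2-3\kappa}{2}\ln N,
\]
and for $2/3\le\kappa\le1$ they are
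\[
A_*=\frac13+\frac{7}{72\kappa},\qquad
C_N=\frac1{4\kappa}\ln\frac{2\kappa}{2\kappa-1}+\frac1\kappa\int_{1/2}^{2/3}\frac{p(2-3p)}{\kappa-p}\,dp .
\]
Moreover, $\limsup_{\alpha\to1}A_N(\alpha)\le1-\min(\kappa,2/3)<A_*$ for every fixed $N$} (see Appendix~B for the proof).

\medskip
Thus the optimal number of trustees is $2\kappa(\ln N-\ln\ln N)+O(1)$ for $2/3\le\kappa\le1$, and $2\kappa(\ln N-2\ln\ln N)+O(1)$ for $1/2<\kappa<2/3$. These trustees form a vanishing fraction of the group, yet their effect is of order one. For $\kappa=2/3$, the optimal composition reaches trust from a proportion $23/48-o(1)$ of the initial states. Letting $\alpha\to1$ at fixed $N$ lowers this proportion to at most $16/48$.

To state the last case, let $\kappa>1$ and $\delta>0$. Let $H_\delta$ be the function on $[1/2,1]$ that solves
\begin{equation}\label{H}
\delta\,p(3p-2)H'=(1-H)(\kappa H-p),\qquad H(1/2)=0,\quad H(1)=1/\kappa,
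\end{equation}
on the two sides of $p=2/3$. The two branches meet continuously, as shown in Appendix~C. The equation is linear in $H/(1-H)$, so $H_\delta$ is given by quadratures. Put $A_\infty(\delta)=\int_{1/2}^1H_\delta(p)\,dp$.

\medskip
{\bf Case (3):} {\it If $\kappa>1$, that is, $\lambda<rR_T$, then $\alpha_N$ is bounded away from $0$ and $1$, so $N(1-\alpha_N)$ is of order $N$. Every limit point of $(1-\alpha_N)/\alpha_N$ maximizes $A_\infty$, and
\[
A_N(\alpha_N)\to\max_{\delta>0}A_\infty(\delta)>\frac{3}{8\kappa}.
\]
For any choice of maximizers $\delta(\kappa)$ of $A_\infty$, we have $\delta(\kappa)\to17/132$ as $\kappa\to\infty$} (see Appendix~C for the proof).

\medskip
Hence, when first the group is made large and then the punishment is made weak, the optimal fraction of investors approaches $132/149\approx0.886$. The lower intensity in Fig.~9 of \cite{sun} has $\kappa=15/14$, which lies in the range of Case~(3).

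\subsection{Origin of the three regimes}

This subsection is informal, and the proofs do not rely on it. Suppose that trustees are rare in the population ($\delta\ll1$) but numerous in each group ($m\gg1$). Each trustee then handles large sums, so trustees adapt much faster than investors. They become trustworthy if $p>\kappa s$ and untrustworthy otherwise. Afterwards, punishing investors take over if $p>1/2$ in the first event and if $p>2/3$ in the second. When $\kappa\le1$, their takeover restores trustworthiness in both events. The ideal attraction domain is therefore
\begin{equation}\label{D0}
D_0=\{p>\sigma_0(s)\},\qquad \sigma_0(s)=\min\{2/3,\max(1/2,\kappa s)\},
\end{equation}
and $A_*$ is its area.

A finite group falls short of this ideal in two ways. If $\delta$ is too large, punishers lose ground while they wait for the trustees to respond. This costs an area of about $C_Nm/N$. If $m$ is too small, some groups contain trustees but no $U$ player, and their punishment budgets deter nobody. This matters most at the corner $s=1/(2\kappa)$ of $D_0$, and costs about $e^{-m/(2\kappa)}/(2m)$. Balancing the two losses gives \eqref{loglaw}.

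For $\kappa\le1/2$ the corner is absent and only the first loss remains. For $\kappa>1$ the population can never recover once $s$ exceeds $1/\kappa$. Slower trustees then also bring a gain, because they give punishers time to spread when $p>2/3$. Appendix~C shows that for small $\delta$ this gain exceeds the loss at every $\kappa>1$. The two cancel to leading order in $1/\kappa$, and the number $17/132$ comes from the next order.

\section{Conclusion}

We have determined how the optimal number of trustees scales with group size in the trust game with punishing investors. The scaling changes at $\lambda=rR_T$ and at $\lambda=2rR_T$. The first threshold appears in the stability analysis of \cite{sun}. The second does not, since the stable equilibria are the same on both sides of it. For every fixed $\lambda<2rR_T$ and all large $N$, a higher fraction of investors is not always better for trust.

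Our results have limits. Cases~(2) and~(3) are asymptotic for fixed $\kappa$, and we do not claim that they are accurate for small groups. We have not proved that the maximizer of $A_\infty$ is unique. The constants refer to uniformly distributed initial states and to equal budgets for the two kinds of punishment. Finally, our criterion is the chance of reaching trust and not the welfare at that state. The distinction matters in Case~(1), where most optimally composed groups contain no trustee. Combining the two criteria is a natural next step.

\appendix

\section{Geometry of the attraction domain}

Throughout the appendices, $c$ denotes positive constants that may change from line to line. Limits are taken along arbitrary sequences of pairs $(N,\alpha)$ that satisfy the stated conditions.

\subsection{Elementary properties}

The function $B$ is increasing and strictly concave, with $sB(1)\le B(s)\le ms$ and $1-B(s)\le e^{-ms}$. Hence $\psi$ increases strictly from $\psi(0)=\kappa B(1)/m$ to $\psi(1)=\kappa$, and
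\begin{equation}\label{chi}
0\le\chi(s):=\psi(s)-\kappa s=\kappa s\,\frac{B(1)-B(s)}{B(s)}\le\frac{\kappa s}{e^{ms}-1}\le\frac{\kappa}{m}.
\end{equation}
We have $0<Q(p)\le B(1)$ for $p<1$, and $Q(1)=0$. The function $Q$ is concave, because $(\varepsilon+\alpha p)^n-(\alpha p)^n$ has nonnegative coefficients. Therefore $F(p)=(2p-1)Q(p)/(1-p)$ increases strictly on $[1/2,1)$. Note that $\dot p=p(1-p)[F(p)-B(s)]$.

Both off-diagonal entries of the Jacobian of \eqref{sys} are nonpositive. These signs appear, in other coordinates, in \cite{sun}. By Kamke's comparison principle \cite[Chapter~3]{smith}, if two solutions satisfy $p\le\tilde p$ and $s\ge\tilde s$ at some time, they do so at all later times. The velocity $(\dot p,\dot s)$ solves the variational equation, which has the same sign structure. Thus the signs $\dot p<0<\dot s$ persist forward in time, and the signs $\dot p,\dot s<0$ persist backward in time.

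In particular, a point at which $\dot p<0<\dot s$ is not in $D$. The sets $\{p\le1/2\}$ and $\{s>1/\kappa\}$ are forward invariant, so they also miss $D$.

\subsection{The separatrix}

\begin{lemma}\label{sep}
Suppose $\psi(0)<1/2$. There are an equilibrium $(p_*,s_*)$, with $p_*>1/2$ and either $s_*=1$ or $\psi(s_*)=p_*$, and an increasing bijection $\sigma:[0,s_*]\to[1/2,p_*]$ with the following properties. For $0<s<s_*$, a point $(p,s)$ of the open square lies in $D$ if and only if $p>\sigma(s)$. On the same interval,
\begin{gather}
(\sigma-\psi)\sigma'=\frac{\delta W}{1-s},\qquad
W:=\sigma\Big[1-\sigma-\frac{(2\sigma-1)Q(\sigma)}{B(s)}\Big]\in(0,1/4],\label{ode}\\
0<\sigma-\max(1/2,\psi)\le\Big(\frac\delta2\ln\frac1{1-s}\Big)^{1/2}.\label{root}
\end{gather}
\end{lemma}

\begin{proof}
The Jacobian at the equilibrium $(1/2,0)$ is
\[
\begin{bmatrix}Q(1/2)&-m/4\\0&m(\psi(0)-1/2)/\delta\end{bmatrix}.
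\]
This is a saddle whose stable eigenvector has two positive components. Exactly one branch of its stable manifold lies in the open square. On that branch $\dot p,\dot s<0$ near the saddle, and hence everywhere. The branch is therefore the graph of an increasing function $\sigma$, and it converges backward in time to an equilibrium $(p_*,s_*)$ as stated. The signs of $\dot p$ and $\dot s$ give $W>0$ and $\sigma>\psi$. Dividing the two equations of \eqref{sys} gives \eqref{ode}.

The Jacobian at $(1,0)$ is diagonal, with entries $Q'(1)<0$ and $m(\psi(0)-1)/\delta<0$. This sink attracts the segment $(1/2,1]\times\{0\}$, and hence a neighborhood of it. If $p\le\sigma(s)$, comparison with the branch gives $\limsup p(t)\le1/2$. If $p>\sigma(s)$, it gives $s(t)\to0$ and $\liminf p(t)\ge1/2$. In the latter case the orbit is not on the stable manifold of the saddle. It thus has a limit point on the segment, and converges to $(1,0)$.

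Finally, $g=\sigma-\max(1/2,\psi)$ satisfies $g(0)=0$, $0<g\le\sigma-\psi$, and $g'\le\sigma'$ almost everywhere. Hence $gg'\le\delta/(4(1-s))$, and integration gives \eqref{root}.
\end{proof}

\subsection{States that do not lead to trust}

\begin{lemma}\label{wedge}
Let $\theta=\min(\delta,1)/10$. For all parameters, $D\subset\{p>1/2+\theta s\}$.
\end{lemma}

\begin{proof}
On the line $p=1/2+\theta s$ with $s>0$, we have $(2p-1)Q(p)\le2\theta sB(1)\le B(s)/5$ and $1-p\ge2/5$. Thus $\dot p<-B(s)/10$. Since $\dot s\ge-B(s)/\delta$, it follows that $\dot p-\theta\dot s<0$. No orbit can therefore leave the region $p\le1/2+\theta s$.
\end{proof}

\begin{lemma}\label{out}
A fixed point $(p,s)$ of the open square eventually lies outside $D$ in each of the following situations:
\begin{itemize}
\item[(a)] $m\to\infty$ and $p<\min(2/3,\kappa s)$;
\item[(b)] $\delta\to0$, $p<\liminf\psi(s)$, and either $p<2/3$ or $\kappa>1$;
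\item[(c)] $N\to\infty$, $\delta\to\infty$ and $p<2/3$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $p>1/2$. In (a) we have $B(s)\to1$, $Q\le1$ and $\psi(s)\ge\kappa s$, so eventually $\dot p<0<\dot s$.

In (b), choose $\tilde p$ with $p<\tilde p<\min(1,\liminf\psi(s))$, and choose $\tilde s\in(s,1)$. If $\kappa>1$, we require $\tilde s>1/\kappa$. Otherwise we require $\tilde p<2/3$ and $2\tilde p-1<(1-\tilde p)\tilde s$. On the rectangle $[0,\tilde p]\times[s,\tilde s]$ we eventually have $|\dot p|\le2B(1)$ and $\delta\dot s\ge cB(1)$. The orbit therefore reaches the side of height $\tilde s$ while its first coordinate changes by $O(\delta)$. If $\kappa>1$, it has entered $\{s>1/\kappa\}$. Otherwise $Q\le B(1)$ and $B(\tilde s)\ge\tilde sB(1)$ give $\dot p<0<\dot s$ at the arrival point.

In (c), $\dot s\to0$ uniformly, and $B\to1$ uniformly on $[s/2,1]$. Hence $\dot p\le-c$ on $[1/2,p]\times[s/2,1]$, and the orbit reaches the line $p=1/2$.
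\end{proof}

By Fatou's lemma, these pointwise statements give upper bounds on $\limsup A_N(\alpha)$.

\subsection{Proof of Case (1)}

If $\kappa\le1/2$, then $\psi<1/2$ on $[0,1)$, so Lemma~\ref{sep} applies with $s_*=1$. Integrating \eqref{root}, with $\int_0^1(-\ln(1-s))^{1/2}ds=\sqrt\pi/2$, gives the lower bound in \eqref{strong}. Lemma~\ref{wedge} gives the upper bound. Thus $\sup_\alpha A_N=1/2$, and an optimal sequence has $\delta=o(1/N)$. \qed

\section{Analysis of the logarithmic regime}

In this section $1/2<\kappa\le1$ is fixed. With $\sigma_0$ as in \eqref{D0}, direct integration gives $A_*=1-\int_0^1\sigma_0\,ds$. We put
\[
L=A_*-A_N(\alpha),\qquad s_0=\frac1{2\kappa},\qquad \bar s=\min\Big(1,\frac2{3\kappa}\Big),\qquad w(p)=p(2-3p),
\]
and fix $\beta\in(s_0,\bar s)$.

\subsection{Reduction to the separatrix}

\begin{lemma}\label{red}
If $m\to\infty$ and $\delta\to0$, then Lemma~\ref{sep} eventually applies, and
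\[
p_*=\frac23+O(e^{-\beta m}),\qquad s_*=\bar s+O(e^{-\beta m}),\qquad
L=\int_0^{s_*}(\sigma-\sigma_0)\,ds+O(e^{-\beta m}).
\]
\end{lemma}

\begin{proof}
We have $\psi(0)\le\kappa/m\to0$. For $p\le0.7$, eventually $\varepsilon+\alpha p\le\alpha$, so $Q(p)=1+O(e^{-m})$. In particular $F(0.7)\to4/3$. The equation $F(\rho(s))=B(s)$ therefore defines an increasing function $\rho$ with values in $[1/2,0.7)$, and $\rho(s)=2/3+O(e^{-ms})$. Since $W>0$, we have $\sigma<\rho$, and so $p_*=\rho(s_*)$.

If $s_*=1$, then $p_*\ge\psi(1)=\kappa$. Otherwise $\psi(s_*)=p_*$. In both cases
\[
s_*=\min\{1,(p_*-\chi(s_*))/\kappa\}.
\]
By \eqref{chi}, this gives first $s_*\ge s_0-o(1)$, then $p_*\to2/3$, and then $s_*\to\bar s>\beta$. The first two estimates follow.

For the third estimate it remains to examine the strip $s>s_*$, when it is nonempty. There $\sigma_0=2/3+O(e^{-\beta m})$, and points with $p<p_*$ are outside $D$ by comparison. It suffices to show that every point with $p>\rho(1)=2/3+O(e^{-m})$ is in $D$. Along the orbit of such a point $\dot p\ge c(1-p)$, so $1-p(t)$ decays exponentially. Since $\psi\le\kappa\le1$,
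\[
\delta\,\frac{d}{dt}\ln\frac{s}{1-s}=\frac{B(s)}{s}\,[\psi(s)-p]\le m(1-p).
\]
Hence $\sup_t s(t)<1$, and so $\sup_t\psi(s(t))<1$. The middle expression is then bounded above by a negative constant for large $t$, and $s(t)\to0$.
\end{proof}

\subsection{Expansion of the lost area}

\begin{lemma}\label{exp}
Suppose $n\to\infty$ and $(2\kappa-o(1))\ln n\le m\le\ln^3n$. Then
\begin{equation}\label{loss}
L=\frac{1+o(1)}{2m}\,e^{-m/(2\kappa)}+
\begin{cases}
C_N\dfrac mn+o\Big(\dfrac1n\Big),&\kappa\ge2/3,\\[8pt]
\dfrac mn\Big[\dfrac{2-3\kappa}{2}\ln\dfrac nm+k+o(1)\Big],&\kappa<2/3,
\end{cases}
\end{equation}
where the real constant $k$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
Here $\delta=(m/n)(1+O(m/n))$ and $e^{-\beta m}=o(1/n)$. Put $s_1=\bar s-1/n$, which is less than $s_*$ by Lemma~\ref{red}, and put $p_1=\sigma(s_1)\in[\kappa s_1,p_*]$. By the same lemma, $L$ differs from $\int_0^{s_1}(\sigma-\sigma_0)ds$ by $O(1/n)$. If $\kappa\ge2/3$, then $p_*-\kappa s_1=O(1/n)$ and the difference is $o(1/n)$. These errors are allowed in \eqref{loss}.

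On $[0,s_1]$ we have $\sigma_0=\max(1/2,\kappa s)$. Integration by parts gives
\[
\int_0^{s_1}(\sigma-\kappa s)\sigma'\,ds=\kappa\int_0^{s_1}(\sigma-\sigma_0)\,ds+\frac12(p_1-\kappa s_1)^2 .
\]
Together with \eqref{ode}, this yields the exact identity
\begin{equation}\label{id}
\kappa\int_0^{s_1}(\sigma-\sigma_0)\,ds=\int_0^{s_1}\chi\sigma'\,ds+\delta\int_0^{s_1}\frac{W}{1-s}\,ds-\frac12(p_1-\kappa s_1)^2 .
\end{equation}
We estimate its three terms after collecting some pointwise bounds.

{\it Pointwise bounds.} Let $a=3s_0/4$. On $[0,a]$ we have $\psi\le3/8+o(1)$, so \eqref{ode} gives $\sigma'=O(\delta)$ and $\sigma-1/2=O(\delta s)$. On $[a,1]$ we have $e^{-ms}\le n^{-3/4+o(1)}$, so $\chi$, $\chi'$ and $1-B$ are all $O(n^{-0.7})$. With \eqref{root}, it follows that
\begin{equation}\label{pt}
\sigma-\sigma_0=O(n^{-0.4})\ \text{ on }[0,s_1],\qquad W=w(\sigma)+O(n^{-0.7})\ \text{ on }(0,s_*).
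\end{equation}
For the second bound we used $W-w(\sigma)=\sigma(2\sigma-1)(1-Q/B)$, with $0\le Q/B\le1/s$ for $s\le a$ and $Q=1+O(e^{-m})$ for $s\ge a$.

{\it The first term.} By \eqref{chi}, the interval $[0,a]$ contributes $O(\delta/m^2)=o(1/n)$. On $[a,s_1]$, integration by parts shows that replacing $\sigma'$ by $\sigma_0'$ changes the integral by $O(n^{-1.1})$. On this interval $\chi=(1+o(1))\kappa se^{-ms}+O(e^{-m})$, because $m^2/n\to0$. Therefore
\[
\int_0^{s_1}\chi\sigma'\,ds=\kappa\int_{s_0}^{s_1}\chi\,ds+o(1/n)=(1+o(1))\frac{\kappa}{2m}e^{-ms_0}+o(1/n).
\]

{\it The other terms for $\kappa\ge2/3$.} For any $\kappa$, \eqref{pt} shows that replacing $W$ by $w(\sigma_0)$ changes the second term by $O(\delta n^{-0.4}\ln n)=o(1/n)$. For $\kappa\ge2/3$, the function $w(\sigma_0)/(1-s)$ is bounded on $[0,\bar s)$ and has integral $\kappa C_N$. The second term is thus $\kappa C_Nm/n+o(1/n)$. The third is $O(n^{-2})$, and \eqref{loss} follows.

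{\it The other terms for $\kappa<2/3$.} Now $s_1=1-1/n$, and the second term equals
\begin{equation}\label{second}
\delta\,[w(\kappa)\ln n+k_1+o(1)]
\end{equation}
for a constant $k_1$. The third term depends on the passage near $(\kappa,1)$. This point is a transcritical singularity of the kind studied in \cite{krupa}, and we treat it directly. Regard $z=1/(1-s)$ and $W$ as functions of $p=\sigma(s)$. Equation \eqref{ode} becomes
\[
\delta W\,\frac{dz}{dp}=(p-\kappa)z+\kappa-\chi z .
\]
For $s\ge a$ we have $\chi z\le\max_{[a,1]}|\chi'|=o(1)$, since $\chi(1)=0$. Let $p_2=\kappa-n^{-0.4}$. By \eqref{pt}, $\kappa-1/n\le p_1\le\kappa+O(n^{-0.4})$, and on $[p_2,p_1]$
\[
\Phi(p):=\int_\kappa^p\frac{u-\kappa}{\delta W}\,du=(1+O(n^{-0.4}))\frac{(p-\kappa)^2}{2\delta w(\kappa)} .
\]
Since $z(p_1)=n$, variation of constants gives
\[
ne^{-\Phi(p_1)}=z(p_2)e^{-\Phi(p_2)}+\frac{\kappa+o(1)}{\delta w(\kappa)}\int_{p_2}^{p_1}e^{-\Phi}\,dp .
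\]
The first summand is at most $n\exp(-n^{0.1})$, and the second is $O(\delta^{-1/2})=o(n)$. Hence $\Phi(p_1)\to\infty$. As $p_1\ge\kappa-1/n$, this forces $(p_1-\kappa)/\sqrt\delta\to+\infty$. The integral is therefore asymptotic to the full Gaussian integral $\sqrt{2\pi\delta w(\kappa)}$. Taking logarithms, we obtain
\[
\frac12(p_1-\kappa s_1)^2=\delta w(\kappa)\,[\Phi(p_1)+o(1)]=\delta w(\kappa)\Big[\ln n-\frac12\ln\frac1\delta+k_2+o(1)\Big]
\]
for a constant $k_2$. Subtracting this from \eqref{second} cancels the terms in $\ln n$. Since $w(\kappa)/(2\kappa)=(2-3\kappa)/2$, identity \eqref{id} gives \eqref{loss}.
\end{proof}

\subsection{Proof of Case (2)}

Let
\[
\hat m=2\kappa\ln\frac{N}{8\kappa^2C_N\ln N},
\]
and let $\hat L$ be the value of $L$ at $m=\hat m$. Lemma~\ref{exp} gives $\hat L=(2\kappa+o(1))C_N\ln N/N$. Along an optimal sequence we therefore have
\begin{equation}\label{opt}
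L\le\hat L+o(1/n)=O(\ln^2n/n).
\end{equation}

We first show that $m\to\infty$ and $\delta\to0$. Suppose that $m\to\mu<\infty$ along a subsequence. Then $\delta\to0$ and $\psi(s)\to\psi_\infty(s)=\kappa s(1-e^{-\mu})/(1-e^{-\mu s})$, read as $\kappa$ if $\mu=0$. Lemma~\ref{out}(b) gives
\begin{equation}\label{few}
\limsup A_N\le1-\int_0^1\min\{2/3,\max(1/2,\psi_\infty)\}\,ds<A_* ,
\end{equation}
because $\psi_\infty(s)>\kappa s$ on $(0,1)$ and $\sigma_0=\kappa s$ on $(s_0,\bar s)$. This contradicts \eqref{opt}, so $m\to\infty$. By Lemma~\ref{out}(a), the area of $D\setminus D_0$ then tends to zero. By Lemma~\ref{wedge}, the area of $D_0\setminus D$ is at least $\theta s_0^2/2\ge\theta/8$. Thus \eqref{opt} implies $\delta\to0$.

We next show that Lemma~\ref{exp} applies. In Lemma~\ref{red} the integrand $\sigma-\sigma_0$ is nonnegative. It is at least $\theta s$ on $[0,s_0]$. On $[s_0,s_0+1/m]$ it is at least
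\[
\chi(s)\ge\kappa s\,[(1-\varepsilon s)^n-\alpha^n]=e^{-(s_0+o(1))m}.
\]
Since $\beta>s_0$, we obtain $L\ge\delta/80+e^{-(s_0+o(1))m}$. Comparison with \eqref{opt} gives $m=O(\ln^2n)$ and $m\ge(2\kappa-o(1))\ln n$, as required.

Lemma~\ref{exp} now yields $L\ge(1+o(1))C_Nm/n$. By \eqref{opt}, $m\le(1+o(1))\hat m$, and hence $m/\hat m\to1$. Write $m=\hat m+2\kappa x$. The first term of \eqref{loss} equals $(1+o(1))(2\kappa C_N/n)e^{-x}$. In both cases of \eqref{loss}, the remaining term is, up to $o(C_N/n)$, a function of $m$ with derivative $(1+o(1))C_N/n$. Therefore
\[
L-\hat L=\frac{2\kappa C_N}{n}\big[(1+o(1))e^{-x}-1+(1+o(1))x+o(1)\big].
\]
By \eqref{opt}, the bracket is at most $o(1)$. So $x$ is bounded, and since $e^{-x}-1+x>0$ for $x\ne0$, we get $x\to0$. As $N(1-\alpha_N)=m+o(1)$, both statements in \eqref{loglaw} follow.

Finally, if $N$ is fixed and $\alpha\to1$, then $\psi\to\kappa$. The bound \eqref{few} with $\psi_\infty=\kappa$ is the last assertion of Case~(2). \qed

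\section{Analysis of the linear regime}

In this section $\kappa>1$ and $b(p)=p(3p-2)$.

\subsection{The large-group limit}

Suppose $N\to\infty$ and $\delta$ tends to a limit in $(0,\infty)$, again denoted by $\delta$. On compact subsets of the open square, the vector field of \eqref{sys} converges uniformly to that of
\begin{equation}\label{lim}
\dot p=b(p),\qquad \delta\dot s=(1-s)(\kappa s-p).
\end{equation}
Along the backward orbit of $(1/2,0)$ under \eqref{lim} we have $\dot p,\dot s<0$. Along the backward orbit of $(1,1/\kappa)$ we have $\dot p,\dot s>0$ at negative times. Both facts follow from the variational equation, as in Appendix~A. The two orbits are monotone and stay in $0\le s\le1/\kappa$, so they converge to the equilibrium $(2/3,2/(3\kappa))$. Together they form the graph of the function $H=H_\delta$ in \eqref{H}. Thus $H$ is continuous and increasing, it is smooth away from $2/3$, and $\kappa H-p$ has the sign of $p-2/3$ on $(1/2,1)$.

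\begin{lemma}\label{conv}
In the above limit, $A_N(\alpha)\to A_\infty(\delta)$.
\end{lemma}

\begin{proof}
Fix a point of the open square with $p>1/2$ and $p\ne2/3$. Its orbit under \eqref{sys} converges to its orbit under \eqref{lim} on any compact time interval during which the latter stays in the open square.

If $s>H(p)$, the limiting orbit stays above the graph of $H$. It enters $\{p<1/2\}\cup\{s>1/\kappa\}$ before leaving the open square. Hence the point is eventually outside $D$.

If $s<H(p)$, the limiting orbit stays below the graph. In finite time it reaches a boundary point $(p',0)$ with $p'>1/2$, or $(1,s')$ with $s'<1/\kappa$. It suffices to show that each such point has a fixed neighborhood whose part in the open square eventually lies in $D$.

For $(p',0)$, note that \eqref{chi} eventually gives $\psi<1/2$ on $[0,1/(4\kappa)]$. Then $s_*>1/(4\kappa)$, and \eqref{root} provides the neighborhood. For $(1,s')$, choose $\tilde s>s'$ and $\tilde p<1$ with $\tilde p>\max(2/3,\kappa\tilde s)$. Eventually $F(\tilde p)>B(\tilde s)$ and $\tilde p>\psi(\tilde s)$. By monotonicity, $F(p)-B(s)$ and $p-\psi(s)$ are then bounded below by positive constants on $[\tilde p,1)\times(0,\tilde s]$. This rectangle therefore lies in $D$.

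Dominated convergence completes the proof.
\end{proof}

\subsection{A positive fraction of trustees is optimal}

All integrals below are over $[1/2,1]$. Put
\[
E=\kappa H-p,\qquad \ell=-\ln(1-H),\qquad \ell_0=-\ln(1-p/\kappa),\qquad
G=\int E\,dp=\kappa A_\infty(\delta)-\frac38 .
\]
Equation \eqref{H} reads $E=\delta b\ell'$. We have $|b|\le1$, $b(1)=1$, $\ell(1/2)=0$ and $\ell(1)=-\ln(1-1/\kappa)$. Monotonicity of $\ell$ and integration by parts give
\begin{equation}\label{G}
\int|E|\,dp\le\delta\ell(1),\qquad G=\delta\Big[K-\int b'(\ell-\ell_0)\,dp\Big],
\end{equation}
where
\[
K=\ell(1)-\int b'\ell_0\,dp=\sum_{j\ge1}\frac{1-\mu_j}{j\kappa^j},\qquad \mu_j=\int(6p-2)p^j\,dp .
\]
The moments $\mu_j$ decrease strictly, with $\mu_1=1$ and $\mu_2=79/96$. Hence $K>0$ for every $\kappa>1$, and
\begin{equation}\label{K}
K=\frac{17}{192\kappa^2}+O(\kappa^{-3})\qquad(\kappa\to\infty).
\end{equation}
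Since $|\ell-\ell_0|\le|E|/(\kappa-1)$, \eqref{G} gives $G=K\delta+O(\delta^2)$ for fixed $\kappa$. Thus $\sup A_\infty>3/(8\kappa)$.

By Lemma~\ref{conv}, an optimal sequence satisfies $\liminf A_N(\alpha_N)\ge\sup A_\infty$. If $\delta\to0$ along a subsequence, Lemma~\ref{out}(b) bounds the upper limit of $A_N(\alpha_N)$ along it by the area of $\{p>1/2,\ p\ge\kappa s\}$, which is $3/(8\kappa)$. If $\delta\to\infty$, Lemma~\ref{out}(c) bounds it by the area of $\{p\ge2/3,\ s\le1/\kappa\}$, which is $1/(3\kappa)$. Both are impossible. So $\delta$ stays in a compact subset of $(0,\infty)$. By Lemma~\ref{conv}, each of its limit points maximizes $A_\infty$, and $A_N(\alpha_N)\to\max A_\infty$.

\subsection{The limit of weak punishment}

Now let $\kappa\to\infty$. The function $Y=\kappa H$ increases from $Y(1/2)=0$ to $Y(1)=1$. If $E=Y-p$ tends to zero in measure, then $Y(p)\to p$ on $(1/2,1)$ by monotonicity. The measures $dY$ then converge weakly to the measure $\nu$ that consists of Lebesgue measure on $[1/2,1]$ and an atom of mass $1/2$ at $p=1/2$. We also have, uniformly in $p$ and $\delta$,
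\begin{equation}\label{dY}
E\,dp=(1+O(1/\kappa))\frac{\delta}{\kappa}\,b\,dY,\qquad \ell-\ell_0=(1+O(1/\kappa))\frac E\kappa .
\end{equation}

We first show that maximizers $\delta(\kappa)$ are bounded. Convexity of $-\ln(1-x)$ gives $\ell-\ell_0\ge E/(\kappa-p)$. The function $\omega=b'/(\kappa-p)$ is positive, with $\omega'\ge6/\kappa$. Since $E$ has the sign of $p-2/3$,
\[
\int b'(\ell-\ell_0)\,dp\ge\int\omega E\,dp\ge\omega(2/3)\,G+\frac6\kappa\int|p-2/3|\,|E|\,dp .
\]
At a maximizer $G>0$, so by \eqref{G} the left side is less than $K$. Hence \eqref{K} gives $\int|p-2/3||E|\,dp=O(1/\kappa)$. In particular $dY\to\nu$. By \eqref{dY}, the same integral is then at least $c\,\delta(\kappa)/\kappa$. Thus $\delta(\kappa)=O(1)$.

For any bounded choice of $\delta$, the first bound in \eqref{G} shows that $dY\to\nu$. By \eqref{dY},
\[
\kappa^2\int b'(\ell-\ell_0)\,dp=\delta\int bb'\,d\nu+o(1),\qquad
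\int bb'\,d\nu=\frac{15}{32}-\frac18=\frac{11}{32}.
\]
With \eqref{G} and \eqref{K}, we conclude that
\[
\kappa^2G=\frac{17}{192}\,\delta-\frac{11}{32}\,\delta^2+o(1),
\]
uniformly for bounded $\delta$. The quadratic has its unique maximum at $\delta=17/132$. Therefore $\delta(\kappa)\to17/132$, which completes the proof of Case~(3). \qed

\begin{thebibliography}{10}

\bibitem{berg} J. Berg, J. Dickhaut, K. McCabe, Trust, reciprocity, and social history, Games Econ. Behav. 10 (1995) 122--142.

\bibitem{abbass} H. Abbass, G. Greenwood, E. Petraki, The $N$-player trust game and its replicator dynamics, IEEE Trans. Evol. Comput. 20 (2016) 470--474.

\bibitem{lim} I. S. Lim, Stochastic evolutionary dynamics of trust games with asymmetric parameters, Phys. Rev. E 102 (2020) 062419.

\bibitem{limmasuda} I. S. Lim, N. Masuda, To trust or not to trust: evolutionary dynamics of an asymmetric $N$-player trust game, IEEE Trans. Evol. Comput. (2023), doi:10.1109/TEVC.2023.3244537.

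\bibitem{ishikawa} B. Y. S. Ishikawa, J. F. Fontanari, Revisiting institutional punishment in the $N$-person prisoner's dilemma, arXiv:2406.05884 (2024).

\bibitem{bergstrom} C. T. Bergstrom, M. Lachmann, The Red King effect: when the slowest runner wins the coevolutionary race, Proc. Natl. Acad. Sci. USA 100 (2003) 593--598.

\bibitem{gokhale} C. S. Gokhale, A. Traulsen, Mutualism and evolutionary multiplayer games: revisiting the Red King, Proc. R. Soc. B 279 (2012) 4611--4616.

\bibitem{sun} K. Sun, Y. Liu, X. Chen, A. Szolnoki, Evolution of trust in a hierarchical population with punishing investors, arXiv:2209.05179 (2022).

\bibitem{smith} H. L. Smith, Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems, American Mathematical Society, Providence, 1995.

\bibitem{krupa} M. Krupa, P. Szmolyan, Extending slow manifolds near transcritical and pitchfork singularities, Nonlinearity 14 (2001) 1473--1491.

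\end{thebibliography}

\end{document}
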